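\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\ff}{\mathfrak{F}}
\newcommand{\oa}{\Omega^\ast}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title[Recovery thresholds for motivic clustering]{Sharp recovery thresholds for motivic clustering of directed graphs}
\author{Claude}
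\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a clustering functor can recover the communities of an oriented stochastic block model. The sharp thresholds for almost exact and exact recovery are governed by one-sided Kullback--Leibler and Chernoff--Hellinger divergences. They are attained by pointed motifs, and unpointed motifs are strictly weaker. At sublogarithmic degree no functor has two large clusters.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A clustering method is \textit{functorial} if maps between datasets send clusters into clusters. Carlsson and M\'emoli~\cite{CM} proposed this requirement as an alternative to the incompatible axioms of Kleinberg~\cite{Kl}. For metric spaces it leads to single linkage, which suffers from \textit{chaining}: a few stray links between two groups are enough to merge them. The known remedies, such as~\cite{CD} and the density sensitive schemes of~\cite{CM}, are functorial only for injective maps.

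Directed data leave more room. Carlsson, M\'emoli, Ribeiro and Segarra~\cite{CMRS,CMRS2} found many functorial methods between reciprocal and non-reciprocal clustering. M\'emoli and Pinto~\cite{MP} showed that every clustering functor on directed graphs is represented by pointed \textit{motifs}, and that the non-trivial ones induce stable hierarchical methods. The purpose of these constructions is to find structure in measured networks. Whether \emph{any} family of motifs can separate communities that are joined by many noisy arrows in both directions, or whether chaining is forced by functoriality, is not decided by these works.

We answer this question for the oriented stochastic block model. The answer is easiest to state for $k$ equal communities on $n$ vertices, where two vertices are joined with probability $a\log n/n$ inside a community and $b\log n/n$ otherwise, $a>b>0$, and each edge is oriented by a fair coin. Apart from the cases of equality:
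\begin{itemize}
\item Some clustering functor recovers the communities up to $o(n)$ vertices if and only if
\[
a\log(a/b)-a+b>k.
\]
Below this threshold, every functor has at most one cluster of linear size.
\item Some clustering functor recovers them exactly if and only if
\[
\max_{0\le t\le1}\big(ta+(1-t)b-a^tb^{1-t}\big)>k\quad\text{and}\quad a+(k-1)b>2k.
\]
\item Exact recovery is possible with unpointed motifs if and only if, in addition, $a>kb$ and $a>2k$.
\end{itemize}
We obtain the first two thresholds for every block model with positive rates, including models whose communities are visible only in the directions of the arrows. Thus directed motifs overcome chaining without giving up any morphisms. Functoriality nevertheless has a statistical cost: unconstrained algorithms achieve almost exact recovery as soon as the average degree tends to infinity, and exact recovery when $(\sqrt a-\sqrt b)^2>k$~\cite{ABH,MNS,AS}.

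The lower bounds come from vertices with enough arrows to pass for members of two communities at once. For the upper bounds we use typical samples of the model, of all large sizes, as motifs. We must then control every map from one typical sample to another, including maps that collapse vertices. The main step is a rigidity theorem: such a map is either essentially constant, or it is almost bijective, follows a symmetry of the model, and loses only boundedly many arrows at \emph{each} vertex.

The block model we use is a general form of the one in~\cite{CLSZ}; see~\cite{AQ} for recent work on unconstrained recovery in directed models. Poisson degree profiles and the Chernoff--Hellinger divergence are taken from Abbe and Sandon~\cite{AS}. The maximum displayed above is the function that Hajek, Wu and Xu~\cite{HWX} found for the different problem of recovering one planted dense subgraph. Perry and Wein~\cite{PW} truncate the Chernoff--Hellinger divergence in another way, in order to study adversaries who add edges within communities and delete edges between them. Self-maps of random graphs are studied in~\cite{BP}, and maps from random oriented graphs to small targets in~\cite{GN}. Chowdhury and M\'emoli~\cite{ChM} prove convergence of particular methods on sampled directed networks. To our knowledge, recovery thresholds for the class of all clustering functors have not been considered before.

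\subsection*{Structure of the paper.} Section~\ref{sec:background} fixes notation, and Section~\ref{sec:thresholds} states the results. In Section~\ref{sec:chaining} we prove the lower bounds. Section~\ref{sec:typical} describes the graphs that will serve as motifs, and Section~\ref{sec:rigidity} studies the maps between them. The optimal functors are built in Section~\ref{sec:pointed}. Section~\ref{sec:representable} treats unpointed motifs.

\section{Background and notation}\label{sec:background}

Graphs are finite and directed. As in~\cite{MP} every vertex carries a loop, but the word \textit{arrow} will never refer to a loop. A \textit{graph map} $\phi\colon H\to G$ is therefore a map of vertices such that $u\to v$ implies $\phi(u)\to\phi(v)$ or $\phi(u)=\phi(v)$. A graph is \textit{oriented} if it has no pair of opposite arrows. We write $G[S]$ for an induced subgraph, $e(A,B)$ for the number of arrows from $A$ to $B$, and $e(S)\coloneqq e(S,S)$. A \textit{neighbor} is an in-neighbor or an out-neighbor. The graph with two vertices and one arrow is $L_2$. Vectors are compared coordinatewise, $\vee$ is the coordinatewise maximum, and $|x|$ is the sum of the coordinates of $x\ge 0$. ``With probability tending to one'' is abbreviated \textit{whp}.

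\begin{definition}
A \textit{clustering functor} $\ff$ assigns to each graph $G$ a partition of its vertices into \textit{clusters}, with equivalence relation $\sim$, so that for every graph map $\phi\colon H\to G$,
\[
v\sim v'\text{ in }H\ \Rightarrow\ \phi(v)\sim\phi(v')\text{ in }G.
\]
A \textit{monotone rule} assigns a partition to each graph on $[n]=\{1,\dots,n\}$, for each $n$, so that this implication holds for all \emph{bijective} graph maps. Equivalently, it commutes with relabeling, and adding arrows never splits a cluster.
\end{definition}

Every clustering functor is a monotone rule. A family $\oa$ of pointed graphs $(\omega,z,\widehat z)$ \textit{generates} a clustering functor: take the equivalence relation on $G$ generated by the pairs $(\phi(z),\phi(\widehat z))$, over all members of $\oa$ and all graph maps $\phi\colon\omega\to G$. Every clustering functor arises in this way~\cite[Section 5]{MP}. A family $\Omega$ of unpointed graphs generates the functor obtained by allowing all choices of $z,\widehat z$. Functors of the latter kind are called \textit{representable}. This agrees with the definition in~\cite{MP}, as one sees by closing $\Omega$ under wedge products.

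\begin{remark}\label{rem:facts}
We will use two elementary facts about a clustering functor $\ff$.
\begin{enumerate}
\item If $\ff$ merges the vertices of $L_2$, it merges the ends of every arrow. Otherwise, a vertex without out-neighbors is always a cluster by itself: send it to the head of $L_2$, and all other vertices to the tail.
\item If $\ff$ is representable and $C$ is a cluster of $G$, then $G[C]$ is a single cluster. Indeed, the image of a motif that meets $C$ lies in $C$.
\end{enumerate}
\end{remark}

\begin{definition}
A \textit{model} $\cM=(p,Q)$ with $k$ types consists of a probability vector $p\in\R^k$ and a $k\times k$ matrix $Q$, both with positive entries. A \textit{sample} $(G,\sigma)$ of size $n$ and degree parameter $d$ is the following random labeled oriented graph on $[n]$. The types $\sigma(v)$ are independent with law $p$. Then, independently for each pair $\{u,v\}$, we put $u\to v$ with probability $Q_{\sigma(u)\sigma(v)}d/n$, we put $v\to u$ with probability $Q_{\sigma(v)\sigma(u)}d/n$, and otherwise we put neither. The \textit{communities} are the sets $V_i\coloneqq\sigma^{-1}(i)$.
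\end{definition}

The labeling $\sigma$ is \textit{balanced} if $\big||V_i|-p_in\big|\le n^{2/3}$ for all $i$. This holds whp. The \textit{profile} $D(v)=D_G(v)$ of a vertex has $2k$ coordinates: those indexed by $(l,+)$ and $(l,-)$ count its out-neighbors and in-neighbors in $V_l$. For a vertex of type $i$ the mean profile is asymptotic to $d\mu_i$, where
\[
\mu_{i,(l,+)}\coloneqq p_lQ_{il},\qquad \mu_{i,(l,-)}\coloneqq p_lQ_{li}.
\]
For $x\in[0,\infty)^{2k}$ let
\[
I_i(x)\coloneqq\sum_\alpha\Big(x_\alpha\log\frac{x_\alpha}{\mu_{i,\alpha}}-x_\alpha+\mu_{i,\alpha}\Big).
\]
Each summand is continuous and non-negative. Suppose that $1\le d=O(\log n)$, that $\sigma$ is balanced, and that $\sigma(v)=i$. Expanding the trinomial probabilities and using Stirling's formula gives, uniformly over integer vectors $y\ge0$ with $|y|\le\log^2n$,
\begin{equation}\label{eq:poisson}
\begin{gathered}
\PP\big(D(v)=y\mid\sigma\big)=(1+o(1))\,\Pi_i(y),\\
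\Pi_i(y)\coloneqq\prod_\alpha e^{-d\mu_{i,\alpha}}\frac{(d\mu_{i,\alpha})^{y_\alpha}}{y_\alpha!}=e^{-dI_i(y/d)+O(\log\log n)}.
\end{gathered}
\end{equation}
The same holds if one other vertex is ignored when computing $D(v)$.

\begin{definition}
Let $J(i,j)\coloneqq\{\alpha\mid\mu_{i,\alpha}>\mu_{j,\alpha}\}$. The \textit{one-sided divergences} are
\begin{align*}
\Delta(i,j)&\coloneqq\sum_{\alpha\in J(i,j)}\Big(\mu_{i,\alpha}\log\frac{\mu_{i,\alpha}}{\mu_{j,\alpha}}-\mu_{i,\alpha}+\mu_{j,\alpha}\Big)=I_j(\mu_i\vee\mu_j),\\
\Theta(i,j)&\coloneqq\max_{0\le t\le1}\sum_{\alpha\in J(i,j)}\big(t\mu_{i,\alpha}+(1-t)\mu_{j,\alpha}-\mu_{i,\alpha}^t\mu_{j,\alpha}^{1-t}\big).
\end{align*}
We also put $\kappa\coloneqq\min_i\min\{\sum_lp_lQ_{il},\sum_lp_lQ_{li}\}$.
\end{definition}

\begin{lemma}\label{lem:div}
There is a constant $\Lambda$, depending only on $\cM$, such that for all types $i,j$ and all $\eta\ge0$:
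\begin{enumerate}
\item there are $x\le y$ with $I_i(x)=I_j(y)=\Theta(i,j)$;
\item if $x_\alpha\le y_\alpha+\eta$ for all $\alpha\in J(i,j)$, then $\Theta(i,j)\le\max\{I_i(x),I_j(y)\}+\Lambda\eta$;
\item if $\mu_{i,\alpha}\le y_\alpha+\eta$ for all $\alpha\in J(i,j)$, then $\Delta(i,j)\le I_j(y)+\Lambda\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $J=J(i,j)$. If $J=\emptyset$, both divergences vanish, and (1) holds with $x=\mu_i$, $y=\mu_j$. Otherwise let $g(t)$ be the sum defining $\Theta(i,j)$. It is strictly concave and vanishes at $0$ and $1$, so its maximizer $t$ satisfies $g'(t)=0$.

For (1), put $x_\alpha=y_\alpha=\mu_{i,\alpha}^t\mu_{j,\alpha}^{1-t}$ on $J$, and $x_\alpha=\mu_{i,\alpha}$, $y_\alpha=\mu_{j,\alpha}$ off $J$. Then $tI_i(x)+(1-t)I_j(y)=g(t)$ and $I_i(x)-I_j(y)=g'(t)=0$.

For the rest, let $\lambda_\alpha=\log(\mu_{i,\alpha}/\mu_{j,\alpha})>0$ for $\alpha\in J$, and recall that $\xi\log(\xi/\mu)-\xi+\mu\ge s\xi-\mu(e^s-1)$ for all $s\in\R$. Taking $s=-(1-t)\lambda_\alpha$ in $I_i(x)$ and $s=t\lambda_\alpha$ in $I_j(y)$ gives
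\[
tI_i(x)+(1-t)I_j(y)\ge g(t)+t(1-t)\sum_{\alpha\in J}\lambda_\alpha(y_\alpha-x_\alpha),
\]
which proves (2). Taking $s=\lambda_\alpha$ gives $I_j(y)\ge\Delta(i,j)+\sum_{\alpha\in J}\lambda_\alpha(y_\alpha-\mu_{i,\alpha})$, which proves (3).
\end{proof}

\section{Recovery thresholds}\label{sec:thresholds}

\begin{definition}
Let $\cP$ be a partition of the set of types into at least two blocks, and let $V_B\coloneqq\bigcup_{i\in B}V_i$ for $B\in\cP$. A method \textit{recovers $\cP$ exactly} if whp its clusters on $G$ are the sets $V_B$. It \textit{recovers $\cP$ almost exactly} if whp each $V_B$ differs from some cluster in $o(n)$ vertices. Let $\Delta(\cP)$ and $\Theta(\cP)$ be the minima of $\Delta(i,j)$ and $\Theta(i,j)$ over ordered pairs of types in different blocks.

An \textit{automorphism} of $\cM$ is a permutation of the types preserving $p$ and $Q$. We call $\cP$ \textit{invariant} if all automorphisms send blocks to blocks. We say that $\cM$ has \textit{incomparable types} if $\mu_i\not\le\mu_j$ whenever $i\ne j$.
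\end{definition}

No method at all can recover a partition that is not invariant, since $(G,\sigma)$ and $(G,\pi\circ\sigma)$ have the same law for every automorphism $\pi$.

\begin{theorem}\label{thm:main}
Let $d=c\log n$ with $c>0$.
\begin{enumerate}
\item If $c\Delta(\cP)<1$, no monotone rule recovers $\cP$ almost exactly.
\item If $c\Theta(\cP)<1$, then for every monotone rule the probability that the clusters are the sets $V_B$ tends to $0$. If $c\kappa<1$, the same holds for every clustering functor.
\end{enumerate}
Conversely, suppose that $\cP$ is invariant and $\cM$ has incomparable types.
\begin{enumerate}\setcounter{enumi}{2}
\item If $c\Delta(\cP)>1$, some clustering functor recovers $\cP$ almost exactly, and whp each of its clusters lies within one of the sets $V_B$.
\item If $c\Theta(\cP)>1$ and $c\kappa>1$, some clustering functor recovers $\cP$ exactly.
\end{enumerate}
\end{theorem}

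The functors in (3) and (4) depend on $\cM$, $\cP$ and $c$, but not on $n$.

\begin{remark}
To recover the communities themselves, take $\cP$ to be the partition into singletons. It is invariant, and either of $\Delta(\cP)>0$ and $\Theta(\cP)>0$ implies that the types are incomparable. In this case Theorem~\ref{thm:main} therefore settles every model, for all $c$ except the critical values.
\end{remark}

Part (1) follows from a stronger statement, which says that chaining is the way in which recovery fails.

\begin{theorem}[Chaining]\label{thm:chaining}
Suppose that $d\ge1$ and $d/\log n\to c\in[0,\infty)$. Let $i,j$ be types, possibly equal, with $c\Delta(i,j)<1$. For every monotone rule and every $\epsilon>0$, whp there are no two distinct clusters $C,C'$ with $|C\cap V_i|\ge\epsilon n$ and $|C'\cap V_j|\ge\epsilon n$.

In particular, if $c\Delta(i,j)<1$ for all $i,j$, as happens whenever $d=o(\log n)$, then whp the second largest cluster has $o(n)$ vertices.
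\end{theorem}

Single linkage now reappears, applied to communities instead of vertices. Let $\cP_c$ be the partition of the types into the connected components of the relation $\min\{\Delta(i,j),\Delta(j,i)\}<1/c$. This is the unilateral clustering~\cite{CMRS} of the network $([k],\Delta)$ at scale $1/c$, when $1/c$ is not a value of $\Delta$. Parts (1) and (3) of Theorem~\ref{thm:main} give the following.

\begin{corollary}
Let $\cM$ have incomparable types, let $d=c\log n$, and suppose that $1/c$ is not a value of $\Delta$. An invariant partition $\cP$ is recovered almost exactly by some clustering functor $\Leftrightarrow$ $\cP_c$ refines $\cP$.
\end{corollary}

\begin{example}\label{ex:planted}
The \textit{planted partition model} has $k\ge2$, $p_i=1/k$, $Q_{ii}=a/2$ and $Q_{ij}=b/2$ for $i\neq j$. For $a>b$ and $i\ne j$,
\[
\Delta=\frac{a\log(a/b)-a+b}{k},\qquad
\Theta=\max_{t}\frac{ta+(1-t)b-a^tb^{1-t}}{k},\qquad
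\kappa=\frac{a+(k-1)b}{2k}.
\]
For $a<b$, exchange $a$ and $b$ in $\Delta$ and $\Theta$. When $(k,a,b)=(2,4,1)$, functors achieve almost exact recovery from $c\approx0.79$ and exact recovery from $c\approx3.95$. For unconstrained algorithms the corresponding values are $0$ and $2$.
\end{example}

\begin{theorem}\label{thm:representable}
Consider the planted partition model with $d=c\log n$.
\begin{enumerate}
\item If $a>kb$, $c\Theta>1$ and $ca>2k$, some representable clustering functor recovers the communities exactly.
\item If one of these three inequalities is strictly reversed, none does.
\end{enumerate}
\end{theorem}

For instance, when $b<a<kb$, pointed motifs succeed for all large $c$, while unpointed motifs fail for every $c$.

\section{Chaining}\label{sec:chaining}

In this section $1\le d=O(\log n)$, and two laws are \textit{close} if their total variation distance is $o(1)$. We first show that a vertex can be planted without being noticed, provided that many vertices already look like it.

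For a type $j$ and a profile $y$, define a law $\PP^{j,y}$ on triples $(G,\sigma,v)$ as follows. Choose $v\in[n]$ uniformly, and sample the types and arrows on $[n]\setminus\{v\}$ as in the model. Give $v$ type $j$, and attach it uniformly among all ways of giving it profile $y$ without opposite arrows. (In the exponentially unlikely event that there is no such way, leave $v$ isolated.)

\begin{lemma}\label{lem:plant}
Fix $\epsilon>0$. The following holds uniformly over $y$ with $|y|\le\log^2n$ and $\Pi_j(y)\ge n^{\epsilon-1}$. Whp a sample $(G,\sigma)$ has vertices of type $j$ and profile $y$. If $v$ is a uniformly chosen one, the law of $(G,\sigma,v)$ is close to $\PP^{j,y}$.
\end{lemma}
\begin{proof}
Let $N$ count these vertices, and condition on a balanced $\sigma$. By~\eqref{eq:poisson}, $N$ has mean $(1+o(1))p_jn\Pi_j(y)\to\infty$. Take distinct $u,v\in V_j$. Given the state of the pair $\{u,v\}$, their profiles are independent. The pair is joined with probability $O(d/n)$, and subtracting a unit vector from $y$ multiplies $\Pi_j(y)$ by $O(\log^2n)$. Hence both have profile $y$ with probability $(1+o(1))\Pi_j(y)^2$. By Chebyshev's inequality, $N=(1+o(1))p_jn\Pi_j(y)$ whp.

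A triple in which $v$ has type $j$ and profile $y$ receives the masses
\[
\frac{\PP(G,\sigma)}{N}\qquad\text{and}\qquad\frac{\PP(G,\sigma)}{p_jn\,\PP(D(v)=y\mid\sigma)}
\]
under the two laws. Their ratio tends to $1$ uniformly on an event that holds whp under the first law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Suppose that $c\Theta(i,j)<1$, with $i,j$ in different blocks. Take $x\le y$ from Lemma~\ref{lem:div}(1), and let $x_n=\lfloor dx\rfloor$, $y_n=\lfloor dy\rfloor$. By~\eqref{eq:poisson}, Lemma~\ref{lem:plant} applies to $(i,x_n)$ and to $(j,y_n)$.

Consider the following operation on labeled graphs. Choose uniformly a vertex of type $i$ and profile $x_n$, if there is one. Change its type to $j$, and join it to uniformly chosen non-neighbors so that its profile becomes $y_n$. This modification carries $\PP^{i,x_n}$ to a law close to $\PP^{j,y_n}$. By Lemma~\ref{lem:plant}, the operation preserves the law of a sample up to $o(1)$.

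Fix $r$ and apply it $r$ times. We obtain $(G_s,\sigma_s)$, $0\le s\le r$, each with law close to that of a sample, and $G_0\subseteq\dots\subseteq G_r$. Whp every step finds a vertex, and some vertex $w$ has type $i$ throughout. Suppose the rule is correct on $(G_s,\sigma_s)$, $s<r$, and let $v$ be the next vertex to be modified. Then $v\sim w$ in $G_s$, and hence in all later graphs, where $v$ has type $j$. So whp the rule is correct on at most one of the $r+1$ graphs. Its probability of success is thus at most $1/(r+1)+o(1)$, and $r$ is arbitrary.

Now suppose $c\kappa<1$, say $c\sum_lp_lQ_{il}<1$; the other case is symmetric. Let $x$ be $\mu_i$ with all coordinates $(l,+)$ replaced by $0$. Then $cI_i(x)<1$, so by Lemma~\ref{lem:plant} whp some vertex has no out-neighbors. Whp there is also an arrow between two different sets $V_B$. By Remark~\ref{rem:facts}(1), every clustering functor then fails.
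\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaining}]
Let $\nu=\mu_i\vee\mu_j$, so that $cI_j(\nu)<1$. Choose an integer $r$ such that $\nu^+\coloneqq(1+1/r)\nu$ also satisfies $cI_j(\nu^+)<1$.

Let $G_0$ be the restriction to $W=[n-2]$ of a sample conditioned on $\sigma(1)=i$ and $\sigma(2)=j$. A \textit{star} is a set of arrows between a new vertex and $W$. For a positive vector $\lambda\in\R^{2k}$, a \textit{$\lambda$-star} contains each possible arrow of kind $(l,\pm)$ independently, with probability $1-\exp(-\lambda_{(l,\pm)}d/(p_ln))$. Here and below, independence is conditional on the labels, and stars are independent of the arrows of $G_0$. The law of a $\mu_l$-star is within $O(d^2/n)$ of the law of the arrows between $W$ and a vertex of type $l$ in the model.

Put $u=n-1$ and $v=n$. Let $G(s,t)$ be the graph obtained from $G_0$ by attaching $u$ with the star $s$ and $v$ with the star $t$. Exchanging $u$ and $v$ is an isomorphism $G(s,t)\cong G(t,s)$.

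\begin{claim}\label{cl:one}
Let $s$ be a $\mu_l$-star with $l\in\{i,j\}$, and let $t$ be an independent $\lambda$-star with $\lambda\in\{\mu_i,\mu_j,\nu,\nu^+\}$. For $w,w'\in\{1,2,u\}$, the probability that $w\sim w'$ in $G(s,t)$ is the same for the four values of $\lambda$, up to $o(1)$.
\end{claim}
\begin{claimproof}
Let $h=i$ if $\lambda=\mu_i$, and $h=j$ otherwise. Then $cI_h(\lambda)<1$. Up to $o(1)$ in total variation, $t$ is obtained by drawing a vector $y$ of independent Poisson variables with mean $d\lambda$, and then a uniform star on $W\cup\{u\}$ with profile $y$ and no opposite arrows. If $c>0$ then $y/d\to\lambda$ in probability, and if $c=0$ then $y/d$ is bounded in probability. In both cases~\eqref{eq:poisson} shows that whp $(h,y)$ satisfies the hypotheses of Lemma~\ref{lem:plant}, for some fixed positive exponent.

Let $E$ be the event that $\sigma(1)=i$, $\sigma(2)=j$ and $\sigma(u)=l$. Under $\PP^{h,y}$, the probability of $E\cap\{w\sim w'\}$ given the position of the planted vertex is the same for all positions outside $\{1,2,u\}$, because the rule commutes with relabeling. By Lemma~\ref{lem:plant} it equals $\PP(E\cap\{w\sim w'\})+o(1)$. Take the position to be $v$ and divide by $\PP(E)=p_ip_jp_l$. The probability in the claim is then $\PP(w\sim w'\mid E)+o(1)$.
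\end{claimproof}

\begin{claim}\label{cl:two}
Let $s$ be as above, and let $t,t'$ be stars with intensities in $\{\mu_i,\mu_j,\nu\}$, the three being independent. Whp the rule induces the same partition of $\{1,2,u\}$ in $G(s,t)$ and in $G(s,t')$.
\end{claim}
\begin{claimproof}
Suppose first that $t,t'$ are instead coupled so that $t\subseteq t'$, independently of $s$, with any intensities allowed in Claim~\ref{cl:one}. Every pair merged in $G(s,t)$ is merged in $G(s,t')$, so the conclusion follows from Claim~\ref{cl:one}. It remains to join independent stars by a bounded chain of such inclusions.

Give each possible arrow of kind $(l,\pm)$ an independent Poisson process on $\R$ of rate $\nu_{(l,\pm)}d/(p_ln)$. Let $T[x,x']$ be the star of arrows whose process has a point in $[x,x']$. Then $T[0,1]$ and $T[1,2]$ are independent $\nu$-stars, and we may obtain $t,t'$ by thinning them independently. The required chain is
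\[
t\subseteq T[0,1]\subseteq T[0,1+\tfrac1r]\supseteq T[\tfrac1r,1+\tfrac1r]\subseteq\dots\supseteq T[1,2]\supseteq t',
\]
whose intermediate intensities are $\nu$ and $\nu^+$.
\end{claimproof}

Take independent stars $X$ of intensity $\mu_i$, $Y,Y',Y''$ of intensity $\mu_j$, and $Z$ of intensity $\nu$. Let
\[
\theta\coloneqq\PP\big(u\sim1,\ v\sim2\text{ and }1\not\sim2\text{ in }G(X,Y)\big).
\]
We show that $\theta\to0$. Apply Claim~\ref{cl:two} to the triples $(s,t,t')=(X,Y,Y')$, $(Y,X,Y')$ and $(Y',X,Y'')$. Together with the isomorphisms $G(s,t)\cong G(t,s)$, this gives
\[
\theta\le\PP\big(u\sim1\text{ in }G(X,Y'),\ \ u\sim2\text{ in }G(Y,Y'),\ \ 1\not\sim2\text{ in }G(Y',Y'')\big)+o(1).
\]
Condition on the labeled graph $G_0$ and on $Y',Y''$. For $w=1,2$, the set $A_w$ of stars $s$ with $u\sim w$ in $G(s,Y')$ is closed under adding arrows. Harris's inequality~\cite{Ha} states that such events are positively correlated under a product measure. Since $Z$ stochastically dominates $X$ and $Y$,
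\[
\PP(X\in A_1)\,\PP(Y\in A_2)\le\PP(Z\in A_1)\,\PP(Z\in A_2)\le\PP(Z\in A_1\cap A_2).
\]
If $Z\in A_1\cap A_2$, then $1\sim2$ in $G(Z,Y')$, and so in $G(Y',Z)$. Therefore
\[
\theta\le\PP\big(1\sim2\text{ in }G(Y',Z),\ \ 1\not\sim2\text{ in }G(Y',Y'')\big)+o(1)=o(1),
\]
by Claim~\ref{cl:two} once more.

The law of $G(X,Y)$ is close to that of a sample conditioned on $\sigma(1)=\sigma(u)=i$ and $\sigma(2)=\sigma(v)=j$. By symmetry, a sample therefore contains in expectation $o(n^4)$ quadruples of distinct vertices $w_1,w_2\in V_i$, $w_3,w_4\in V_j$ with $w_1\sim w_2\not\sim w_3\sim w_4$. Clusters $C,C'$ as in the statement would provide $(1-o(1))\epsilon^4n^4$ such quadruples. Markov's inequality finishes the proof.
\end{proof}

This also proves Theorem~\ref{thm:main}(1).

\section{Typical graphs}\label{sec:typical}

From now on $c>0$ is fixed. For a graph with $n$ vertices write $\ell=\log n$ and $d=c\ell$. Fix $\delta>0$ such that \emph{every coordinate of every mean vector $\mu_i$ exceeds $4\delta$}, in each model under consideration. A vertex $v$ of a labeled graph is \textit{regular} if $\|D(v)/d-\mu_{\sigma(v)}\|_\infty\le\delta$. All coordinates of its profile are then at least $3\delta d$.

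For a map $\phi$ defined on the vertices and a set $R$ of ordered pairs of vertices, let $R^\phi$ be the set of all ordered pairs that have the same image under $\phi\times\phi$ as some member of $R$.

\begin{definition}\label{def:typical}
Let $K$ be a positive integer. A labeled oriented graph $(G,\sigma)$ with $n$ vertices is \textit{typical} for $\cM$ if:
\begin{enumerate}
\item[(T1)] $\sigma$ is balanced.
\item[(T2)] $\big|e(A,B)-\frac dn\sum_{u\in A,v\in B}Q_{\sigma(u)\sigma(v)}\big|\le n\ell^{3/4}$ for all vertex sets $A,B$.
\item[(T3)] $e(S)\le K|S|\ell/\log(en/|S|)$ for every non-empty vertex set $S$.
\item[(T4)] Every vertex has at most $K\ell$ neighbors, of which at most $K$ are irregular. At most $n/\ell$ vertices are irregular. Two distinct vertices have at most two common neighbors.
\item[(T5)] $cI_{\sigma(v)}(D(v)/d)\le1+\delta$ for every vertex $v$.
\item[(T6)] For every vertex set $U$, a graph map from $G[U]$ to an oriented graph with at most $e^{\sqrt\ell}$ vertices gives distinct images to at most $n^2\ell^{-1/4}$ unordered pairs.
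\item[(T7)] For every map $\phi$ on the vertices and every set $R$ of arrows with $|R^\phi|\le n^2e^{-\sqrt\ell/2}$, at most $|R|+n\ell^{3/4}$ arrows lie in $R^\phi$.
\end{enumerate}
\end{definition}

The last two properties control non-injective maps. Property (T6) will handle large fibers, and (T7) small ones.

\begin{proposition}\label{prop:typical}
If $K$ is large enough in terms of $\cM$, $c$ and $\delta$, then a sample with degree parameter $c\log n+O(1)$ is whp typical.
\end{proposition}
\begin{proof}
Condition on a balanced $\sigma$. All arrow probabilities are of order $\ell/n$. Let $q\le C\ell/n$ be the largest.

(T2) The variable $e(A,B)$ is a sum of independent indicators, one for each unordered pair. Its mean is $O(n\ell)$ and is within $O(n)$ of the stated value. By Chernoff's bound the inequality fails with probability $e^{-\Omega(n\sqrt\ell)}$, and there are $4^n$ choices of $A,B$.

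(T3) Let $s=|S|$, $L=\log(en/s)$ and $t=Ks\ell/L$. If $K\ge e^2C$, then $es^2q/t\le Le^{-L}\le e^{-L/2}$. Thus $\PP(e(S)\ge t)\le(es^2q/t)^t\le n^{-Ks/2}$. For $K\ge4$, the sum over all $S$ is $o(1)$.

(T4) The degree bound follows from Chernoff's bound for large $K$. The same bound gives $\epsilon>0$, independent of $K$, with the following property for large $n$: even if $K$ given vertices are ignored, the profile of $w$ deviates from $d\mu_{\sigma(w)}$ by more than $\delta d/2$ in some coordinate with probability at most $n^{-\epsilon}$. Markov's inequality then bounds the number of irregular vertices.

Next fix distinct $v,w_1,\dots,w_K$. The profiles of the $w_h$ towards the remaining vertices are independent of each other and of the arrows at $v$. So the expected number of such tuples in which all $w_h$ are irregular neighbors of $v$ is at most $n^{K+1}(2q)^Kn^{-\epsilon K}$. This is $o(1)$ when $K>1/\epsilon$. The expected number of pairs with three common neighbors is at most $n^5(2q)^6=o(1)$.

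(T5) By (T4) we need only consider profiles with $|y|\le K\ell$. For these, a change of $O(1)$ in the degree parameter changes $\Pi_i(y)$ by a bounded factor. By~\eqref{eq:poisson}, each profile violating (T5) has probability at most $n^{-1-\delta+o(1)}$. There are $O(\ell^{2k})$ profiles and $n$ vertices.

(T6) Enlarge the target to a tournament on $s=\lfloor e^{\sqrt\ell}\rfloor$ vertices. There are at most $(s+1)^n2^{s^2}=e^{O(n\sqrt\ell)}$ choices of $U$, the map and the tournament. For each pair with distinct images, one of the two possible arrows is forbidden. If there are more than $n^2\ell^{-1/4}$ such pairs, no forbidden arrow occurs with probability at most $e^{-\Omega(n\ell^{3/4})}$.

(T7) We may assume $\phi\colon[n]\to[n]$. A violation gives $\phi$, $R$, and a set of $t=\lceil n\ell^{3/4}\rceil$ arrows in $R^\phi\setminus R$. The sum of $q^{|R|}$ over all sets $R$ of ordered pairs is at most $(1+q)^{n^2}$. Hence the expected number of such triples is at most
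\[
n^n(1+q)^{n^2}\Big(\frac{e\,n^2e^{-\sqrt\ell/2}\,q}{t}\Big)^{t}=\exp\big(O(n\ell)-\Omega(n\ell^{5/4})\big)=o(1).\qedhere
\]
\end{proof}

\section{Rigidity}\label{sec:rigidity}

This section is deterministic. Let $\cM'$ and $\cM$ be models with $k'$ and $k$ types, and mean vectors $\mu'_i$ and $\mu_j$. We use the same $c,\delta,K$ for both. We consider a \emph{sequence} of graph maps
\[
\phi\colon H\to G,
\]
where $(H,\tau)$ is typical for $\cM'$ with $n$ vertices, $(G,\sigma)$ is typical for $\cM$ with $m$ vertices, and $\min\{n,m\}\to\infty$. No relation between $n$ and $m$ is assumed. Asymptotic notation refers to this sequence, and $\ell=\log n$, $d=c\ell$ refer to $H$.

\begin{proposition}\label{prop:dichotomy}
Along a subsequence, one of the following holds.
\begin{enumerate}
\item $\phi$ \textit{collapses}: it is constant on the set of vertices with more than $K$ in-neighbors and more than $K$ out-neighbors. This set contains all regular vertices.
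\item $\phi$ \textit{spreads}: $m/n\to r\in(0,\infty)$, and all but $o(n\ell)$ arrows of $H$ are sent injectively to arrows of $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $U$ be the union of the fibers of $\phi$ with more than $ne^{-\sqrt\ell}$ vertices. Let $Z$ be a largest of these fibers, or $\emptyset$ if there is none. At least $(|U|-|Z|)^2/2$ pairs in $U$ have distinct images, and $|\phi(U)|\le e^{\sqrt\ell}$. By (T6), $|U|-|Z|=o(n)$. Pass to a subsequence along which $|Z|/n$ converges.

Suppose the limit is positive. By (T2), all but $o(n)$ vertices have both an in-neighbor and an out-neighbor in $Z$. \emph{Every such vertex lies in $Z$}, since otherwise $G$ would have a pair of opposite arrows. So the set $S$ of regular vertices outside $Z$ has size $o(n)$. Each vertex of $S$ has, in one of the two directions, no neighbor in $Z$. By (T4) it has at least $3\delta d-K$ neighbors in $S$. This contradicts (T3) unless $S=\emptyset$. Thus eventually $Z$ contains all regular vertices. A vertex with more than $K$ neighbors in each direction has a regular neighbor in each direction, so it lies in $Z$ as well. Hence $\phi$ collapses.

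Suppose now that the limit is zero, so $|U|=o(n)$. By (T3) for $G$, every set $S$ of at most $n$ vertices of $G$ satisfies
\begin{equation}\label{eq:sparse}
e_G(S)\le K|S|\Big(1+\frac{\ell}{1+\max\{0,\log(m/n)\}}\Big).
\end{equation}
By repeatedly removing a vertex of minimum degree, we can therefore order the image of $\phi$ so that each vertex has $O(\ell)$ earlier neighbors.

Let $E_1$ be the set of arrows of $H$ with both ends outside $U$. By (T4) it contains all but $o(n\ell)$ arrows. Let $R\subseteq E_1$ contain one arrow for each value of $\phi\times\phi$ on $E_1$. Each such value is an arrow or a loop of $G$. Charging it to its later end gives
\[
|R^\phi|\le\sum_z|\phi^{-1}(z)|\cdot O(\ell)\cdot ne^{-\sqrt\ell}=O(\ell)\,n^2e^{-\sqrt\ell}.
\]
Since $E_1\subseteq R^\phi$, (T7) yields $|R|\ge|E_1|-n\ell^{3/4}$. At most $n$ members of $R$ are sent to loops, and the others are sent injectively to arrows.

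By (T2), the image of $\phi$ thus spans $\Omega(n\ell)$ arrows. As $G$ has $O(m\log m)$ arrows, $m=\Omega(n)$. By~\eqref{eq:sparse}, $m=O(n)$. A further subsequence spreads.
\end{proof}

When $\phi$ spreads we have $c\log m=d+O(1)$ and, uniformly over vertex sets $A,B$ of $H$,
\begin{equation}\label{eq:spread}
e_H(A,B)\le e_G(\phi(A),\phi(B))+o(n\ell).
\end{equation}

\begin{definition}
Let $\pi\colon[k']\to[k]$ be injective. A spreading sequence is \textit{aligned with $\pi$} if all but $o(n)$ vertices $v$ of $H$ are alone in their fiber and satisfy $\sigma(\phi(v))=\pi(\tau(v))$. For $y\in\R^{2k}$ define $\pi^*y\in\R^{2k'}$ by $(\pi^*y)_{(l,\pm)}\coloneqq y_{(\pi(l),\pm)}$.
\end{definition}

\begin{proposition}\label{prop:aligned}
Suppose that $\cM'=\cM$, that the $\mu_i$ are distinct, and that $\phi$ spreads. Then a subsequence is aligned with an automorphism of $\cM$.
\end{proposition}
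\begin{proof}
We first show that $r=1$. Comparing the total numbers of arrows gives $r\ge1$. On the box $0\le x\le p$, consider the continuous function $f(x)=x^{\mathsf T}Qx/|x|$, with $f(0)=0$. Let $x$ be a maximizer with $|x|$ as small as possible; clearly $x\neq0$. Choose a vertex set $S$ of $H$ with $(x_i+o(1))n$ vertices of each type $i$. Along a subsequence, $\phi(S)$ has $(y_j+o(1))m$ vertices of each type $j$, where $0\le y\le p$ and $r|y|\le|x|$. By~\eqref{eq:spread} and (T2),
\[
|x|f(x)\le r|y|f(y)\le|x|f(y).
\]
So $y$ is also a maximizer, whence $|y|\ge|x|$ and $r=1$.

It follows that all but $o(n\ell)$ arrows of $G$ are images of arrows. A regular vertex of $G$ outside the image of $\phi$ meets $\Omega(\ell)$ arrows that are not images, and $o(n)$ vertices are irregular. Thus the image has $n-o(n)$ vertices, and all but $o(n)$ vertices of $H$ are alone in their fiber.

Let $A_{ij}$ be the set of vertices that are alone in their fiber, have type $i$, and have an image of type $j$. Along a subsequence $|A_{ij}|/n\to\gamma_{ij}$, and both marginals of $\gamma$ equal $p$. By~\eqref{eq:spread} and (T2), applied to $A_{ij}$ and $A_{i'j'}$,
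\[
\gamma_{ij}\gamma_{i'j'}(Q_{jj'}-Q_{ii'})\ge0.
\]
The sum of these terms is $p^{\mathsf T}Qp-p^{\mathsf T}Qp=0$. Hence $Q_{jj'}=Q_{ii'}$ whenever $(i,j)$ and $(i',j')$ lie in the support of $\gamma$.

Every type occurs in this support as a first and as a second coordinate. So if $(i,j)$ and $(i,j'')$ both lie in it, then $j$ and $j''$ have the same row and the same column of $Q$. This gives $\mu_j=\mu_{j''}$, and $j=j''$. The same argument applies with the coordinates exchanged. The support is therefore the graph of a permutation, which preserves $p$ and $Q$.
\end{proof}

Alignment allows $o(n)$ exceptions, which could include the entire neighborhood of a vertex. The next theorem turns it into a statement about every vertex.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $\phi$ be aligned with $\pi$. Suppose that
\begin{equation}\label{eq:gap}
\pi^*\mu_{\pi(i)}=\mu'_i\quad\text{and}\quad\max_\alpha\,(\mu'_i-\pi^*\mu_j)_\alpha>4\delta\qquad\text{for all $i$ and all $j\ne\pi(i)$.}
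\end{equation}
Then, uniformly over all vertices $v$ of $H$,
\[
D_H(v)\le\pi^*D_G(\phi(v))+O(1).
\]
\end{theorem}
\begin{proof}
Fix an integer $M\ge2$ with $3\delta M\ge2K/c+\delta$. For a vertex $z$ of $G$, let $F_z$ be the set of \emph{regular} vertices in $\phi^{-1}(z)$. Call $z$
\begin{itemize}
\item \textit{good} if $z$ is regular, and $F_z$ is empty or is a single vertex $w$ with $\pi(\tau(w))=\sigma(z)$;
\item \textit{light} if $z$ is irregular and $|F_z|<M$;
\item \textit{bad} otherwise.
\end{itemize}
Let $S$ be the union of the sets $F_z$ with $z$ bad. Every vertex of $S$ shares its fiber or has an image of the wrong type. So $|S|=o(n)$. Write $\deg_S(v)$ for the number of neighbors of $v$ in $S$.

\begin{claim}\label{cl:count}
For every $z$ and every $T\subseteq\phi^{-1}(z)$ with $|T|\le2M$, in each coordinate
\[
\sum_{v\in T}D_H(v)\le\pi^*D_G(z)+\sum_{v\in T}\deg_S(v)+O(1).
\]
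\end{claim}
\begin{claimproof}
Consider the out-neighbors of type $l$ of a vertex $v\in T$; in-neighbors are treated in the same way. At most $K$ of them are irregular, and at most $\deg_S(v)$ lie in $S$. Their images are equal or adjacent to $z$, so by (T4) for $G$, at most $(K+1)M$ of the regular ones have a light image.

The others are regular with a good image. Discard the one with image $z$, if it exists, and call the remaining set $N_v$. The map $\phi$ sends $\bigcup_{v\in T}N_v$ injectively to out-neighbors of $z$ of type $\pi(l)$. By (T4) for $H$, two sets $N_v$ share at most two vertices. Hence $\sum_{v\in T}|N_v|\le(\pi^*D_G(z))_{(l,+)}+|T|^2$.
\end{claimproof}

\begin{claim}\label{cl:excess}
For large $n$, the set $S$ can be partitioned into sets $T$, each contained in some $F_z$, such that $|T|\le2M$ and $\sum_{v\in T}D_H(v)$ exceeds $\pi^*D_G(z)$ by at least $\delta d$ in some coordinate.
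\end{claim}
\begin{claimproof}
Let $z$ be bad. If $|F_z|\ge M$, split $F_z$ into sets with between $M$ and $2M$ elements. For each of them, every coordinate of the sum is at least $3\delta Md$, while $z$ has at most $K\log m\le2Kd/c$ neighbors.

If $|F_z|<M$, then $z$ is regular, and we take $T=F_z$. If some $v\in T$ has $\pi(\tau(v))\ne\sigma(z)$, then~\eqref{eq:gap} gives an excess of at least $2\delta d-O(1)$. Otherwise $T$ has at least two vertices, all of the type $i$ with $\pi(i)=\sigma(z)$. The excess in any coordinate $\alpha$ is then at least $(\mu'_{i,\alpha}-3\delta)d-O(1)$, and $\mu'_{i,\alpha}>4\delta$.
\end{claimproof}

By the two claims, each part $T$ satisfies $\sum_{v\in T}\deg_S(v)\ge\delta d-O(1)$. Thus
\[
2e_H(S)\ge\frac{|S|}{2M}\big(\delta d-O(1)\big).
\]
Since $|S|=o(n)$, (T3) forces $S=\emptyset$ for large $n$. The theorem is now Claim~\ref{cl:count} with $T=\{v\}$.
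\end{proof}

\section{Pointed representable functors}\label{sec:pointed}

M\'emoli and Pinto represent a given functor by listing all pointed graphs whose base points it joins~\cite[Section 5]{MP}. We proceed in the opposite direction. We list the pairs that ought to be joined, and use rigidity to show that the list forces no wrong mergers.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3) and (4)]
Choose $\delta$ as in Section~\ref{sec:typical}, and so small that $\mu_i-\mu_j$ has a coordinate exceeding $4\delta$ whenever $i\ne j$. Then~\eqref{eq:gap} holds for every automorphism $\pi$, because $\pi^*\mu_j=\mu_{\pi^{-1}(j)}$. Require also that
\begin{align*}
1+\delta+c\Lambda\delta&<c\Delta(\cP)&&\text{in case (3)},\\
1+\delta&<c\min\{\Theta(\cP),\kappa\}&&\text{in case (4)}.
\end{align*}
Take $K$ from Proposition~\ref{prop:typical}. Call a pair of vertices of a typical graph \textit{marked} if their types lie in the same block of $\cP$ and, in case (3) only, both vertices are regular.

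\begin{claim}\label{cl:sound}
There is $N$ such that every graph map between typical graphs with at least $N$ vertices sends each marked pair into one of the sets $V_B$.
\end{claim}
\begin{claimproof}
Otherwise there is a sequence of counterexamples $\phi\colon H\to G$ as in Section~\ref{sec:rigidity}, with $\cM'=\cM$. Apply Proposition~\ref{prop:dichotomy}.

Suppose that $\phi$ collapses. In case (3) it is constant on marked pairs, since their vertices are regular. In case (4), a vertex $v$ with at most $K$ neighbors in some direction would satisfy $I_{\tau(v)}(D_H(v)/d)\ge\kappa-o(1)$, contrary to (T5). So $\phi$ is eventually constant. In neither case is it a counterexample.

Suppose that $\phi$ spreads. By Proposition~\ref{prop:aligned} we may assume that it is aligned with an automorphism $\pi$. Let $v$ belong to a marked pair, and put $i=\pi(\tau(v))$ and $j=\sigma(\phi(v))$. Define $x,y\in\R^{2k}$ by
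\[
\pi^*x=\frac{D_H(v)}{c\log n},\qquad y=\frac{D_G(\phi(v))}{c\log m}.
\]
These vectors are bounded by (T4), and Theorem~\ref{thm:rigidity} gives $x\le y+o(1)$. By (T5), both $cI_i(x)$ and $cI_j(y)$ are at most $1+\delta$. In case (4), Lemma~\ref{lem:div}(2) gives
\[
c\Theta(i,j)\le1+\delta+o(1)<c\Theta(\cP).
\]
In case (3) we have $\mu_i\le x+\delta$, and Lemma~\ref{lem:div}(3) gives
\[
c\Delta(i,j)\le1+\delta+c\Lambda\delta+o(1)<c\Delta(\cP).
\]
In both cases $\sigma(\phi(v))$ eventually lies in the block of $\pi(\tau(v))$. Since $\pi$ sends blocks to blocks, $\phi$ is again not a counterexample.
\end{claimproof}

Let $\ff$ be generated by
\[
\oa\coloneqq\big\{(H,z,\widehat z)\mid(H,\tau)\text{ is typical, has at least $N$ vertices, and $(z,\widehat z)$ is marked}\big\}.
\]
Let $(G,\sigma)$ be typical with $n\ge N$ vertices, as a sample is whp. By Claim~\ref{cl:sound}, every cluster of $G$ lies in some $V_B$. The identity map of $G$ shows that all marked pairs are merged. In case (4), the clusters are therefore the sets $V_B$. In case (3), the regular vertices of each $V_B$ lie in one cluster, and at most $n/\log n$ vertices are irregular.
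\end{proof}

\begin{remark}
These functors merge some pair of distinct vertices, and they separate the ends of some arrow. Hence they satisfy the axiom of value of~\cite[Section 7]{MP}. By the results of that section, they lie between reciprocal and non-reciprocal clustering, and they induce hierarchical methods that are $1$-Lipschitz for the network distance.
\end{remark}

\section{Representable functors}\label{sec:representable}

A pointed motif can use the whole graph as evidence for merging two vertices. By Remark~\ref{rem:facts}(2), a representable functor must instead accept each community on its own. The condition $a>kb$ says that the noise does not contain a copy of a community taken from a larger sample.

\begin{proof}[Proof of Theorem~\ref{thm:representable}(2)]
Suppose that a representable functor $\ff$ recovers the communities exactly. By Remark~\ref{rem:facts}(2), whp $G[V_1]$ is a single cluster. Theorem~\ref{thm:main}(2) excludes $c\Theta<1$.

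Suppose $ca<2k$. Let $x$ be $\mu_1$ with the coordinate $(1,+)$ replaced by $0$. Then $cI_1(x)=ca/(2k)<1$, so by Lemma~\ref{lem:plant} whp $G[V_1]$ has a vertex without out-neighbors. By Remark~\ref{rem:facts}(1), $\ff$ merges the ends of every arrow, which is incompatible with recovery.

Suppose $a<kb$. Choose $\epsilon>0$ with $(1+\epsilon)a<k\min\{a,b\}$. Let $G$ be a sample of size $N$, and $G'$ a sample of size $n=\lceil(1+\epsilon)N/k\rceil$, with independent labels. For large $N$,
\[
\frac{a}{2}\cdot\frac{c\log N}{N}\le\frac{\min\{a,b\}}{2}\cdot\frac{c\log n}{n}.
\]
Whp the community $V_1$ of $G$ has between $N/(2k)$ and $n$ vertices. We can then couple the arrows, one pair at a time, so that $G[V_1]$ embeds onto the first $|V_1|$ vertices of $G'$. Whp these vertices lie in one cluster of $G'$, by functoriality, and include two different types. This contradicts recovery for $G'$.
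\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:representable}(1)]
Let $\cM$ be the planted partition model, and let $\cM'$ be the model with one type and $Q'=a/(2k)$. Choose $\delta$ with $4\delta<\min\{b,a-b\}/(2k)$ and $1+\delta<c\min\{\Theta,a/(2k)\}$. Then~\eqref{eq:gap} holds for every $\pi\colon[1]\to[k]$. Choose $K$ so that Proposition~\ref{prop:typical} holds for both models.

\begin{claim}\label{cl:unpointed}
There is $N$ such that, if $H$ is typical for $\cM'$, $G$ is typical for $\cM$, and both have at least $N$ vertices, then the image of every graph map $H\to G$ lies in one community.
\end{claim}
\begin{claimproof}
Take a sequence of counterexamples and apply Proposition~\ref{prop:dichotomy}. If $\phi$ collapses it is eventually constant, by (T5) and $ca/(2k)>1+\delta$, as in Claim~\ref{cl:sound}. So we may assume that $\phi$ spreads, with $m/n\to r$.

Let $U_i=\phi^{-1}(V_i)$. Along a subsequence $|U_i|/n\to u_i$ and $|\phi(U_i)|/n\to w_i$, where $w_i\le\min\{u_i,r/k\}$. Choose $i$ with $u_i\ge1/k$. For $j\neq i$, \eqref{eq:spread} and (T2) applied to $U_i,U_j$ give
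\[
\frac ak\,u_iu_j\le\frac br\,w_iw_j\le\frac bk\,u_j.
\]
Since $au_i\ge a/k>b$, we get $u_j=0$. Hence $u_i=1$. Counting the arrows inside $U_i$ now gives $a/k\le aw_i^2/r$. Thus $r/k\le w_i^2\le w_ir/k$, and $w_i=1$. This shows that $\phi$ is aligned with the map $\pi(1)=i$.

Suppose that some $\phi(v)$ has type $j\ne i$. Here $J(i,j)=\{(i,+),(i,-)\}$. Let $x$ equal $D_H(v)/(c\log n)$ in these two coordinates and $\mu_i$ in the others, and let $y=D_G(\phi(v))/(c\log m)$. By Theorem~\ref{thm:rigidity}, $x\le y+o(1)$ on $J(i,j)$. By (T5) for $H$ and $G$, both $cI_i(x)$ and $cI_j(y)$ are at most $1+\delta$. Lemma~\ref{lem:div}(2) gives $c\Theta\le1+\delta+o(1)$, a contradiction.
\end{claimproof}

Let $\ff$ be generated by the family $\Omega$ of all graphs that are typical for $\cM'$ and have at least $N$ vertices. Take a sample $(G,\sigma)$ of $\cM$. Given a balanced $\sigma$, each $G[V_i]$ is a sample of $\cM'$ with degree parameter $c\log|V_i|+O(1)$. By Proposition~\ref{prop:typical}, whp each $G[V_i]$ belongs to $\Omega$, so each community lies in one cluster. Whp $G$ is typical as well, and then Claim~\ref{cl:unpointed} shows that no cluster meets two communities.
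\end{proof}

\section{Discussion}

The lower bounds for monotone rules also apply to undirected data. When $Q$ is symmetric, forgetting directions gives the usual block model with matrix $2Q$. So Theorem~\ref{thm:chaining} holds for every clustering of undirected graphs that is functorial for injective maps, in the spirit of the density sensitive schemes of~\cite{CM}.

Two features of the positive results cannot be removed. First, opposite arrows between communities must be excluded. Any functor that merges two distinct vertices of some graph also merges the ends of every pair of opposite arrows~\cite[Section 4]{MP}. Second, infinitely many motifs are needed. If all motifs have at most $s$ vertices and the axiom of value holds, the bound by non-reciprocal clustering shows that every vertex in a non-trivial cluster lies on a directed cycle of length at most $s$. The expected number of such vertices is $O(\log^sn)$.

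We have not treated the critical values of the parameters, nor almost exact recovery by representable functors. Our thresholds are statistical: we do not claim that the functors constructed here can be evaluated efficiently on arbitrary graphs. It would be interesting to know whether a functor computable in polynomial time can reach them.

\end{document}
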